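# On the Advantage Gap and Limited Randomization in Constrained Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A single agent facing $K$ safety constraints has an optimal policy with at most $K$ randomizations. For $M$ cooperating agents that randomize independently, the same argument only gives $MK$. We show that near-optimality requires an amount of randomization that is independent of $M$. It is governed by the advantage gap $\zeta$, which Chen et al. (2024) introduced as the error term of a particular algorithm. Every product policy can be replaced by one with at most $J\ge K$ randomizations per state, losing $\mathcal O\big(\frac{\zeta}{1-\gamma}\sqrt{K/J}\big)$ in the reward and in each constraint. With an off-policy version of the gap, the same rate holds for $J\ge 2K+1$ randomizations in total. A matching lower bound shows that the rate is optimal in all four parameters. Our main tool is a Shapley–Folkman theorem for non-additive functions that holds in every norm and has no logarithmic factor.

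## 1 Introduction

In constrained cooperative multi-agent reinforcement learning (MARL), a team maximizes a common discounted reward while keeping $K$ safety scores above given thresholds. The agents observe a common state and draw their actions independently, so the team follows a product policy.

Safety constraints make randomization necessary, but a single agent needs very little of it: $K$ randomizations suffice, however large the environment is (Ross, 1989; Altman, 1999). This fact comes from linear programming over occupation measures. Chen et al. (2024) showed that the linear structure is lost for product policies, and that strong duality is lost with it.

Chen et al. (2024) also proposed a decentralized primal algorithm. Its guarantee has a residual error of order $\zeta/(1-\gamma)^2$, where the *advantage gap* $\zeta$ measures how far the global advantage function is from the sum of the local ones. In their work, $\zeta$ serves only to bound the error of this algorithm. This suggests our first question.

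***Q1:*** *Does the advantage gap describe the problem itself? In particular, does it control how much a near-optimal team has to randomize?*

If we replace the advantage function by the sum of the local ones, linear programming gives $K$ randomizations per state at a loss of $\zeta/(1-\gamma)$. This argument gains nothing from a larger budget. At the other extreme, applying the single-agent theorem to one agent at a time loses nothing, but uses up to $MK$ randomizations. Our second question concerns the range in between.

***Q2:*** *Can the loss be driven below $\zeta/(1-\gamma)$ with a budget that is independent of the number of agents? If so, at what rate?*

### 1.1 Our Contributions

We answer both questions by determining the worst-case trade-off between loss and randomization up to a universal constant.

We first prove a rounding theorem for a function $f$ of the joint action with values in any $d$-dimensional normed space. Every product distribution can be replaced by one with $J\ge d$ randomizations, while the mean of $f$ moves by $\mathcal O(\sqrt{d/J})$ times the linearization error of $f$ (Theorem 1). For additive $f$, this is the Shapley–Folkman lemma.

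We then round policies. A budget of $J$ randomizations in total costs $\mathcal O\big(\frac{\bar\zeta}{1-\gamma}\sqrt{K/J}\big)$, where $\bar\zeta$ is an off-policy advantage gap (Theorem 2). A budget of $J$ per state gives the same rate with the original gap $\zeta$, which can be much smaller (Theorem 3). Neither bound depends on the numbers of agents, states or actions.

Lastly, we prove a matching lower bound (Theorem 4). For $K\ge2$, it holds even on problems with zero duality gap.

### 1.2 Related Work

**Limited randomization:** The bound of $K$ randomizations is classical (Ross, 1989; Feinberg and Shwartz, 1996; Altman, 1999). Paruchuri et al. (2004) studied the miscoordination that randomization causes in constrained teams. Alatur et al. (2023) and Chen et al. (2024) exhibited positive duality gaps for product policies.

**Shapley–Folkman theory:** In a separable problem with $d$ coupling quantities, only $d$ components need to be mixed (Starr, 1969; Aubin and Ekeland, 1976). The refinements of Kerdreux et al. (2017) and Dey and Xu (2026) also concern sums of sets. Our agents interact, so their values do not form such a sum.

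**Rounding non-additive functions:** Azrieli and Shmaya (2013) purify equilibria when each player has a small influence on the others. We allow individual agents to have a large influence. Dupré la Tour and Fujii (2025) and Hollender et al. (2025) bound the discrepancy of non-additive functions through their multilinear extensions. They make the values of several color classes close to one another, whereas we must reproduce the value of a prescribed distribution.

**Techniques that we build on:** Iterated partial coloring goes back to Beck (1981) and Spencer (1985). Potential-function versions appear in Bansal et al. (2022) and Pesenti and Vladu (2023). Our smoothed norm is a variant of the entropic barrier of Bubeck and Eldan (2015). Our use of two nearby points is modeled on the doubling of variables for viscosity solutions (Crandall et al., 1992).

## 2 Challenge of Limited Randomization

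We use the model of Chen et al. (2024). There are $M$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_m\mathcal A^{(m)}$, a transition kernel, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. The team reward $r_0$ and the safety scores $r_1,\dots,r_K$, with $K\ge1$, take values in $[0,1]$. A *policy* $\pi$ assigns to each state $s$ a product distribution $\pi_s$ on $\mathcal A$. The problem is

$$\max_\pi V_0(\pi)\quad\text{s.t.}\quad V_k(\pi)\ge\xi_k,\quad k=1,\dots,K, \tag{1}$$

where $V_k(\pi):=\mathbb E_\pi[\sum_{t\ge0}\gamma^tr_k(s_t,a_t)\mid s_0\sim\rho]$. We denote an optimal policy by $\pi^*$. The state value, action value and advantage functions are $V_k(\pi;s)$, $Q_k(\pi;s,a)$ and $A_k=Q_k-V_k$. The normalized discounted state occupation measure is $\nu_\pi$.

For a function $f$ on $\mathcal A$ and a product distribution $p=(p_1,\dots,p_M)$, write $f(p):=\mathbb E_{a\sim p}f(a)$. The performance difference lemma (Kakade and Langford, 2002) states that, for any initial distribution,

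$$V_k(\pi')-V_k(\pi)=\frac1{1-\gamma}\sum_s\nu_{\pi'}(s)A_k(\pi;s,\pi'_s). \tag{2}$$

The number of *randomizations* of $p$ is

$$R(p):=\sum_{m=1}^M\big(|\operatorname{supp}p_m|-1\big).$$

In particular, all but at most $R(p)$ agents act deterministically under $p$.

Define the linearization of $f$ at $p$, and the worst linearization error of $f$, by

$$T_pf(a):=f(p)+\sum_{m=1}^M\big[f(a^{(m)},p_{\setminus m})-f(p)\big],\qquad \zeta(f):=\sup_{p,a}\|f(a)-T_pf(a)\|.$$

The advantage gap of Chen et al. (2024) and its *off-policy* version are

$$\zeta_k:=\sup_{\pi,s}\big\|Q_k(\pi;s,\cdot)-T_{\pi_s}Q_k(\pi;s,\cdot)\big\|_\infty,\qquad \bar\zeta_k:=\sup_{\pi,s}\zeta\big(Q_k(\pi;s,\cdot)\big). \tag{3}$$

The function inside the first norm is exactly the global advantage minus the sum of the local advantages.

Clearly $\zeta_k\le\bar\zeta_k$. The two gaps vanish together, since an additive function equals all of its linearizations. They are equal whenever changing $\pi_s$ shifts $Q_k(\pi;s,\cdot)$ by a constant. This covers action-independent transitions, and finite-horizon problems whose state records the time.

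The difficulty is that making an agent deterministic is a large change of its policy, so one linearization can incur the full error $\zeta_k$. Sampling the agents' actions and freezing them preserves $f(p)$ on average. However, the fluctuations then involve the additive part of $f$, and they do not vanish with $\zeta(f)$. We need to preserve the additive part exactly while rounding the interaction without bias.

## 3 Non-Additive Rounding and Total Randomization

Throughout, $C$ denotes a universal constant. Complete proofs are in the appendix.

### 3.1 A Shapley–Folkman Theorem for Interacting Agents

**Theorem 1.** *Let $X$ be a real normed space of dimension at most $d$, where $d\ge1$, and let $f:\mathcal A\to X$. For every product distribution $p$ and integer $J\ge d$, there is a product distribution $q$ with $R(q)\le J$ and*

$$\|f(q)-f(p)\|\le C\,\zeta(f)\sqrt{d/J}.$$

**Technical novelty.** We optimize over two nearby distributions. One preserves the additive part of $f$ exactly, which forces it to move in many coordinates at once. The other can be moved in a single coordinate, along which $f$ is affine. A barrier keeps the two within distance $\mathcal O(\sqrt{d/n})$, where $n$ is the number of coordinates. At a maximum of a joint potential, the second-order condition forces a constant fraction of the coordinates to be rounded (Lemma 2). A smoothing of the norm adapted to sums of the form $\sum_i\pm b_i$ avoids any logarithmic loss (Lemma 1).

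### 3.2 Policies with Few Randomizations in Total

**Theorem 2.** *For every policy $\pi$ and integer $J\ge2K+1$, there is a policy $\pi'$ with $\sum_sR(\pi'_s)\le J$ and*

$$V_k(\pi')\ge V_k(\pi)-\frac{C\bar\zeta_k}{1-\gamma}\sqrt{\frac KJ},\qquad k=0,\dots,K.$$

Taking $\pi=\pi^*$ bounds both the optimality gap and the constraint violation. Each criterion pays only for its own gap, so a constraint with zero advantage gap remains exactly satisfied.

**Comparison with the existing art.** When all gaps vanish, Theorem 2 recovers the classical bound of $K$ randomizations up to a constant factor, for any number of agents. When they do not, the loss tends to zero as $J$ grows, uniformly in $M$.

**Proof logic.** Rounding changes the $Q$ functions, so we preserve the averages of all the $Q$ functions that could result. These form an infinite family that spans a space of dimension at most $2K+1$. This is why Theorem 1 is needed for an arbitrary norm.

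## 4 Rounding Under the Original Advantage Gap

The two gaps can be far apart: Example 2 in Appendix A has $\zeta_0\le2$ and $\bar\zeta_0\ge(M-1)/2$. Nevertheless, the smaller gap controls the randomization at each time step.

**Theorem 3.** *For every policy $\pi$ and integer $J\ge K$, there is a policy $\pi'$ with $\max_sR(\pi'_s)\le J$ and*

$$V_k(\pi';s)\ge V_k(\pi;s)-\frac{C\zeta_k}{1-\gamma}\sqrt{\frac KJ},\qquad s\in\mathcal S,\quad k=0,\dots,K.$$

Put $\zeta:=\max_k\zeta_k$. It follows that every feasible problem (1) has an $\epsilon$-optimal, $\epsilon$-feasible policy under which only

$$\mathcal O\Big(K+\frac{K\zeta^2}{(1-\gamma)^2\epsilon^2}\Big) \tag{4}$$

agents randomize at any time.

**Proof logic.** As a function of $\pi_s$, the value at $s$ is a ratio of multi-affine functions. If the denominator is nearly affine, we preserve its affine approximation as one more linear constraint. If it is far from affine, the advantage gap itself bounds the derivative of the ratio. Lemma 2 applies in both cases.

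## 5 Upper Bounds versus Lower Bounds

The next result matches Theorems 2 and 3, up to the trivial bound $1/(1-\gamma)$ on the loss.

**Theorem 4.** *Let $J\ge K\ge1$, $\gamma\in(0,1)$ and $\zeta>0$. There is a strictly feasible problem with one state, two actions per agent and $\zeta_k=\bar\zeta_k\le\zeta$ for all $k$, in which every policy $\pi$ with at most $J$ randomizations satisfies*

$$\max\Big\{V_0(\pi^*)-V_0(\pi),\ \max_{k\ge1}\big(\xi_k-V_k(\pi)\big)\Big\}\ge\frac{\min\{1,\zeta\sqrt{K/J}\}}{4000(1-\gamma)}.$$

*For $K\ge2$, the same holds with a smaller universal constant on a problem with zero duality gap.*

Hence (4) is tight whenever $(1-\gamma)\epsilon\le\min\{1,\zeta\}/8000$. The last statement shows that the duality gap cannot replace the advantage gap in our bounds.

## 6 Conclusion

The advantage gap determines the worst-case amount of randomization that a constrained team needs: a budget of $J$ costs $\Theta\big(\min\{1,\zeta\sqrt{K/J}\}/(1-\gamma)\big)$ when counted per state. Our results are structural. We claim no running time and have not optimized the constants.

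We leave open whether Theorem 2 holds with $\zeta_k$ in place of $\bar\zeta_k$. Theorem 3 and Lemma 3 give that loss with $KJ$ randomizations in total.

# Appendix

**Conventions.** Let $\mathcal D=[-1,1]^n$. A function on $\mathcal D$ is *multi-affine* if it is affine in each coordinate separately. For a linear map $B:\mathbb R^n\to X$, including a derivative $\nabla G(x)$, put $\|B\|:=\max_{y\in\mathcal D}\|By\|$. If an affine map has norm at most $c$ on $\mathcal D$, then so does its linear part, as one sees by evaluating it at $\pm y$.

We may treat the gaps in (3) as positive. Indeed, the proofs work with any positive upper bounds on them. We can then pass to the limit, because the policies within a given randomization budget form a compact set and the values are continuous.

Let $c_1$ be the constant of Lemma 2, and set $C_0:=2\cdot10^6c_1^2$.

## A Examples

**Example 1.** There is one state, and there are $K$ groups of $N:=\lceil4000J/K\rceil$ agents with actions $\pm1$. Let $z_k$ be the sum of the actions in group $k$, divided by $\sqrt N$. Put $u(z):=\min\{z_+,1\}$ and $\alpha:=\min\{1,\zeta/(3\sqrt N)\}$. Define

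$$r_0=\frac\alpha K\sum_{k=1}^Ku(-z_k),\qquad r_k=\alpha u(z_k),\qquad \xi_k=\frac{\alpha}{10(1-\gamma)}\qquad(k\ge1).$$

**Example 2.** Let $\gamma=1/2$, and let each agent choose from $\{0,1\}$. At state $s$ the reward is $\frac1M\sum_ma^{(m)}$. The process stays at $s$ if $a=\mathbf 0$. Otherwise it moves to an absorbing state with zero reward.

To bound the gaps in Example 2, let $\chi(a)=\mathbb 1\{a=\mathbf 0\}$, and let $\lambda$ be the expected number of agents that play $1$ under $\pi_s$. Up to an additive function, $Q_0(\pi;s,\cdot)$ equals $\frac12V_0(\pi;s)\chi$, and $V_0(\pi;s)\le2\lambda/M$. Each of the $M$ summands in $T_{\pi_s}\chi$ is at most $e^{1-\lambda}$ in absolute value. Hence

$$\zeta_0\le\max_{0\le\lambda\le M}\frac\lambda M\big(1+Me^{1-\lambda}\big)\le2.$$

On the other hand, the all-ones policy has $V_0(\pi;s)=1$, and $\chi(\mathbf 1)-T_{\mathbf 0}\chi(\mathbf 1)=M-1$. Hence $\bar\zeta_0\ge(M-1)/2$.

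## B Proof of Theorem 1

**Small budgets.** The product distributions $q$ with $(T_pf)(q)=f(p)$ form a polytope in the variables $q_m(a^{(m)})\ge0$. It contains $p$ and is defined by at most $M+d$ linear equations. A vertex $q$ therefore has $R(q)\le d$, and $\|f(q)-f(p)\|\le\zeta(f)$. This proves the theorem if $J\le C_0d$ or $\zeta(f)=0$. Assume from now on that neither holds.

**A cube of distributions.** Suppose $R(p)>C_0d$. Split the support of each $p_m$ into disjoint pairs, leaving at most one action unpaired. This gives $n\ge R(p)/2$ pairs in all.

Write pair $i$ as $\{a,b\}\subseteq\mathcal A^{(m)}$ with $p_m(b)\le p_m(a)$. For $x\in\mathcal D$, obtain $p^x$ from $p$ by moving the signed mass $x_ip_m(b)$ from $b$ to $a$, for every $i$. Then $p^x$ is a product distribution with $R(p^x)\le R(p)$, and $x\mapsto f(p^x)$ is multi-affine. Setting $x_i=1$ removes $b$ from the support, so

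$$\text{at least }n/4\text{ coordinates of }y\text{ equal }1\ \Longrightarrow\ R(p^y)\le\tfrac78R(p). \tag{5}$$

Moreover,

$$\eta:=c_1\sqrt{d/n}\le c_1\sqrt{2d/R(p)}\le10^{-3}. \tag{6}$$

**One round.** Let $F(x)=f(p^x)-f(p)$ and $L=\nabla F(0)$. Averaging $f-T_{p^x}f$ under $p^y$ gives

$$\|F(y)-F(x)-\nabla F(x)(y-x)\|\le\zeta(f),\qquad x,y\in\mathcal D.$$

At $x=0$, this reads $\|F(y)-Ly\|\le\zeta(f)$. Subtracting and taking the linear part in $y$, we get $\|\nabla F(x)-L\|\le2\zeta(f)$.

Apply Lemma 2 with $G=(F-L)/(2\zeta(f))$, $W\equiv1$, $\Xi\equiv0$ and $H=\ker L$. Condition (b) holds with $\tau_i=0$. The resulting $y$ satisfies the hypothesis of (5), and $\|G(y)\|\le53\eta+2\eta$. Since $Ly=0$,

$$\|f(p^y)-f(p)\|\le110\,\zeta(f)\,c_1\sqrt{2d/R(p)}.$$

**Iteration.** Repeat while more than $J$ randomizations remain. The counts at the start of the rounds exceed $J$ and shrink by a factor of at least $8/7$ each time. The errors are thus bounded by a geometric series with sum $\mathcal O(\zeta(f)\sqrt{d/J})$. $\square$

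## C Proof of Theorem 2

By Lemma 3, we may assume that $\pi$ is deterministic outside a set $\mathcal S_0$ of at most $K$ states. Let $\mathcal C$ be the set of policies that agree with $\pi$ outside $\mathcal S_0$.

Regard each pair $(s,m)$ with $s\in\mathcal S_0$ as a separate agent. A member of $\mathcal C$ is then a product distribution on profiles $\mathbf a=(a_s)_{s\in\mathcal S_0}$. For $0\le k\le K$ and $\sigma\in\mathcal C$, define

$$f_{k,\sigma}(\mathbf a):=\frac1{\bar\zeta_k}\sum_{s\in\mathcal S_0}\nu_\pi(s)Q_k(\sigma;s,a_s).$$

Let $f=(f_{k,\sigma})_{k,\sigma}$, with the supremum norm over $(k,\sigma)$. Linearization acts on each summand separately and $\sum_s\nu_\pi(s)=1$, so $\zeta(f)\le1$.

Splitting a trajectory at its next visit to $\mathcal S_0$ gives

$$Q_k(\sigma;s,a)=\tilde r_k(s,a)+\sum_{s'\in\mathcal S_0}\tilde P(s'|s,a)V_k(\sigma;s').$$

Here $\tilde r_k$ is the expected discounted score before that visit, and $\tilde P$ is the discounted probability that the visit is to $s'$. Neither depends on $\sigma\in\mathcal C$, and $\tilde P$ does not depend on $k$. Thus every $f_{k,\sigma}$ is a linear combination of the same $K+1+|\mathcal S_0|$ functions of $\mathbf a$. The values of $f$ therefore span a space of dimension at most $2K+1$.

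Theorem 1 gives $\pi'\in\mathcal C$ with $\sum_sR(\pi'_s)\le J$ and $\|f(\pi')-f(\pi)\|\le C\sqrt{3K/J}$. Apply (2) with the two policies exchanged. The terms outside $\mathcal S_0$ vanish, and we obtain

$$V_k(\pi)-V_k(\pi')=\frac{\bar\zeta_k}{1-\gamma}\big[f_{k,\pi'}(\pi)-f_{k,\pi'}(\pi')\big]\le\frac{C\bar\zeta_k}{1-\gamma}\sqrt{\frac{3K}J}.\qquad\square$$

## D Proof of Theorem 3

By (2), it suffices to find, for each state $s$, a product distribution $q$ with $R(q)\le J$ and

$$A_k(\pi;s,q)\ge-C\zeta_k\sqrt{K/J},\qquad k=0,\dots,K. \tag{7}$$

Fix $s$. Let $d=K+1$, and give $X=\mathbb R^d$ the norm $\|v\|=\max_k|v_k|/\zeta_k$.

**Small budgets.** Let $\ell_k=T_{\pi_s}A_k(\pi;s,\cdot)$. Maximize $\ell_0(q)$ subject to $\ell_k(q)=0$ for $k\ge1$. This is a linear program in the marginals of $q$, and $\pi_s$ is feasible with value $0$. An optimal vertex has $R(q)\le K$ and $A_k(\pi;s,q)\ge-\zeta_k$ for all $k$. This proves (7) for $J\le C_0d$, so assume $J>C_0d$.

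**The value as a ratio.** Let $\pi^p$ be $\pi$ with $\pi_s$ replaced by $p$, and put $v(p)=(V_k(\pi^p;s))_k$. Suppose the agents play $a$ at $s$ and then follow $\pi$ until the first return time $\tau\in[1,\infty]$. Let $g(a)\in X$ be the expected discounted scores collected before $\tau$, and let $h(a)=1-\mathbb E\gamma^\tau\in[1-\gamma,1]$. Then $Q(\pi^p;s,a)=g(a)+(1-h(a))v(p)$. Consequently $v(p)=g(p)/h(p)$, and

$$A(\pi^p;s,q)=g(q)-h(q)v(p)=h(q)\big(v(q)-v(p)\big). \tag{8}$$

**Claim.** *There is a universal $C_1$ with the following property. If $R(p)>C_0d$, then some $q$ with $R(q)\le R(p)$ satisfies $\|A(\pi^p;s,q)\|\le C_1\sqrt{d/R(p)}$ and one of:*

1. *$R(q)\le\frac78R(p)$ and $h(q)\le1.02\,h(p)$;*
2. *$h(q)=h(p)/2$.*

**The claim implies (7).** Start from $\pi_s$, and apply the claim while $R(p)>J$. The process terminates, because outcome 1 occurs finitely often and outcome 2 occurs at most $\log_2\frac1{1-\gamma}$ times in a row.

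Let $e(p)=A(\pi;s,p)$, so that $e(\pi_s)=0$. By (8),

$$e(q)=\frac{h(q)}{h(p)}\,e(p)+A(\pi^p;s,q).$$

We show by induction that $\|e(p)\|\le25C_1\sqrt{d/R(p)}$ at the start of every round. After outcome 1, we have $\|e(q)\|\le26.5\,C_1\sqrt{d/R(p)}$, and $26.5\sqrt{7/8}<25$. After outcome 2, we have $\|e(q)\|\le13.5\,C_1\sqrt{d/R(p)}$. The bound persists in both cases. The last round starts with $R(p)>J$, so it ends with $\|e(q)\|\le26.5\,C_1\sqrt{d/J}$. This proves (7).

**Proof of the claim.** Use the cube $p^x$ of Appendix B, for which (5) and (6) hold. Define

$$W(x)=\frac{h(p^x)}{h(p)},\qquad U(x)=h(p)\big(v(p^x)-v(p)\big),\qquad F=WU,\qquad B=W\,\nabla U.$$

By (8), $F(y)=A(\pi^p;s,p^y)$. Both $F$ and $W$ are multi-affine.

Also by (8), the function $y\mapsto F(y)-U(x)W(y)$ equals $A(\pi^{p^x};s,p^y)$. It vanishes at $y=x$, where its derivative is $B(x)$. The definition of $\zeta_k$, applied to the policy $\pi^{p^x}$, therefore gives

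$$\|F(y)-U(x)W(y)-B(x)(y-x)\|\le1,\qquad x,y\in\mathcal D. \tag{9}$$

Put $L=B(0)$. Subtracting the case $x=0$ yields

$$\|U(x)W(y)+B(x)(y-x)-Ly\|\le2. \tag{10}$$

Let $w$ be a best uniform affine approximation to $W$ on $\mathcal D$, with error $\delta$. Write $W=w+\delta\omega$, where $\omega$ is multi-affine and $|\omega|\le1$. Take $\omega=0$ if $\delta=0$.

Applying a norming functional of $U(x)$ to (10) shows that $\|U(x)\|W$ is within $2$ of an affine function. Hence $\delta\|U(x)\|\le2$. Replacing $W$ by $w$ in (10) and taking the linear part, we obtain

$$\|U(x)\nabla w+B(x)-L\|\le4. \tag{11}$$

Since $w\ge-\delta$ on $\mathcal D$ and $|w(0)-1|\le\delta$, we have $\|\nabla w\|\le1+2\delta$ and $W\le2+4\delta$. By (9), $\|B(x)(y-x)\|\le1+W(y)\|U(y)-U(x)\|$. Therefore

$$\delta\|B(x)\|\le\delta+4(2+4\delta)=8+17\delta. \tag{12}$$

Finally, $\partial_{ii}(WU)=0$ and $\partial_{ii}W=0$ imply, for every affine $\ell$,

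$$\partial_{ii}(\ell U)=2\,\partial_i(\ell/W)\,Be_i. \tag{13}$$

On $\Omega=\{W\ge1/2\}$, we also have

$$\big(\partial_i(1/W)\big)^2=\frac{(\partial_iW)^2}{W^4}\le\frac{2(\partial_iW)^2}{W^3}=\partial_{ii}(1/W). \tag{14}$$

*(Case I) $\delta>1/100$.* By (12), $\|B(x)\|\le817$. Take

$$G=U/2400,\qquad \Xi=1/(2W),\qquad H=\mathbb R^n.$$

On $\Omega$ we have $\|\nabla U\|\le1634$, which gives condition (a) of Lemma 2. By (13) with $\ell=1$ and (14), condition (b) holds with the map $B/817$ and $\tau_i=\frac{1634}{2400}\partial_i(1/W)$.

The lemma gives $x=y$ with $\|F(y)\|\le1.02\cdot2400\cdot53\eta$. By (5) and (6), $q=p^y$ satisfies the claim.

*(Case II) $\delta\le1/100$.* Now $\|\delta B(x)\|\le9$. Take

$$G=(wU-L)/100,\qquad\Xi=(\omega^2+1/W)/3,\qquad H=\ker L\cap\ker\nabla w.$$

The codimension of $H$ is at most $d+1$. On $\Omega$ we have $0\le\Xi\le1$, and (11) gives

$$\|\nabla(wU-L)\|=\|(U\nabla w+B-L)-\omega\,\delta B/W\|\le4+18.$$

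This is condition (a). By (13), $\partial_{ii}(wU-L)=-2\,\partial_i(\omega/W)\,\delta Be_i$. By (14),

$$\big(\partial_i(\omega/W)\big)^2\le8(\partial_i\omega)^2+2\,\partial_{ii}(1/W)\le12\,\partial_{ii}\Xi.$$

Thus condition (b) holds with the map $\delta B/9$ and $\tau_i=-0.18\,\partial_i(\omega/W)$.

Let $x,y$ be given by Lemma 2. Since $w(y)=w(0)$, on the segment from $x$ to $y$ we have

$$W\ge1-2\delta-2\eta(1+2\delta)>1/2.$$

In particular $W(x)\ne1/2$, so (5) applies to $y$. The segment lies in $\Omega$, so $\|G(y)\|\le55\eta$. Furthermore, $100\,G(y)=w(0)U(y)$, $w(0)\ge0.99$ and $W(y)\le1+2\delta\le1.02$. Hence $\|F(y)\|\le6000\eta$, and $q=p^y$ satisfies the claim with outcome 1. $\square$

## E Proof of Theorem 4

Consider Example 1.

**Advantage gaps.** With one state, $Q_k$ and $r_k$ differ by a constant, so $\zeta_k=\bar\zeta_k=\zeta(r_k)$. The function $\alpha u(\pm z_k)$ takes values in $[0,\alpha]$. It depends on $N$ agents, each of which can change it by at most $2\alpha/\sqrt N$. Its linearization error is therefore at most $\alpha+2\alpha\sqrt N\le\zeta$. Averaging gives the same bound for $r_0$.

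**The uniform policy.** Under this policy, $z_k$ is symmetric, with $\mathbb Ez_k^2=1$ and $\mathbb Ez_k^4\le3$. Since $\min\{|z|,1\}\ge z^2-z^4/4$, we get $\mathbb Eu(\pm z_k)\ge1/8$. The uniform policy is thus strictly feasible, and $(1-\gamma)V_0(\pi^*)\ge\alpha/8$.

**Policies with at most $J$ randomizations.** Call a group *light* if at most $N/100$ of its agents randomize. At most $100J/N\le K/40$ groups are not light. In a light group, $\operatorname{Var}z_k\le1/100$, so

$$\mathbb E(z_k-\mathbb Ez_k)_+=\mathbb E(\mathbb Ez_k-z_k)_+\le1/20.$$

If some light group has $\mathbb Ez_k\le0$, then $\mathbb Eu(z_k)\le1/20$. Constraint $k$ is then violated by at least $\frac{\alpha}{20(1-\gamma)}$.

Otherwise, every light group has $\mathbb Eu(-z_k)\le1/20$, and hence $(1-\gamma)V_0(\pi)\le3\alpha/40$. The optimality gap is then at least $\frac{\alpha}{20(1-\gamma)}$.

Since $3\sqrt N\le190\sqrt{J/K}$, the stated bound follows.

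**Zero duality gap.** For $K\ge2$, build Example 1 with $K-1$ in place of $K$. Make its reward the $K$-th safety score, with the same threshold as the others, and let the new reward be zero. The primal value is $0$. The dual value is also $0$, attained at the zero multiplier. The argument above gives a constraint violation of at least $\frac{\alpha}{40(1-\gamma)}$, and $K-1\ge K/2$. $\square$

## F Supporting Lemmas

**Lemma 1 (Smoothed norm).** *Let $1\le\dim X\le d$. There is a continuous $\Phi:X\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(v)\ge\|v\|-1$ that has the following property. For each $v$, there are a functional $\theta$ with $\|\theta\|_*\le1$ and a Euclidean norm $|\cdot|_v$ such that:*

1. *$\Phi(v+b)\le\Phi(v)+\theta(b)+|b|_v^2$ for all sufficiently small $b$;*
2. *$\sum_i|Be_i|_v\le8\sqrt d\,\|B\|$ for every linear map $B:\mathbb R^n\to X$.*

*Proof.* Fix coordinates on $X$. For $\|\theta\|_*<2$, define the probability density

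$$\mu_\theta(u)=\frac{\exp\big(d\,\theta(u)-2d\|u\|\big)}{Z(\theta)},$$

and let $\Sigma_\theta\succ0$ be its covariance matrix. The function $\Lambda(\theta)=d^{-1}\ln(Z(\theta)/Z(0))$ is smooth, with Hessian $d\Sigma_\theta$. Symmetry and Jensen's inequality give $\Lambda\ge0$. For $\|\theta\|_*\le1$, scaling gives $Z(\theta)\le\int e^{-d\|u\|}du\le2^dZ(0)$, so $\Lambda(\theta)<1$. Hence

$$\Phi(v):=\max_{\|\theta\|_*\le1}\{\theta(v)-\Lambda(\theta)\}$$

is continuous and has the stated bounds. By strict convexity, the maximizer $\theta$ is unique and continuous in $v$. Put $|b|_v^2=b^\top\Sigma_\theta^{-1}b/d$.

Let $\theta+\vartheta$ be the maximizer for $v+b$. Optimality of $\theta$ gives $\vartheta(v-\nabla\Lambda(\theta))\le0$. For small $b$, the Hessian of $\Lambda$ is at least $\frac d2\Sigma_\theta$ between the two maximizers. Taylor's formula yields

$$\Phi(v+b)\le\Phi(v)+\theta(b)+\vartheta(b)-\tfrac d4\vartheta^\top\Sigma_\theta\vartheta\le\Phi(v)+\theta(b)+|b|_v^2.$$

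This proves item 1.

For item 2, fix $b\ne0$ and put $\beta=\sqrt d\,|b|_v$. Under $\mu_\theta$, the function $Y(u)=b^\top\Sigma_\theta^{-1}(u-\mathbb Eu)/\beta$ has mean $0$ and variance $1$. Its derivative in direction $b$ is $\beta$. Let $\tilde Y$ be $Y$ clipped to $[-2,2]$. Chebyshev's inequality and integration by parts give

$$\tfrac34\beta\le\mathbb E\,\partial_b\tilde Y=-\mathbb E[\tilde Y\,\partial_b\ln\mu_\theta]\le2\,\mathbb E|\partial_b\ln\mu_\theta|.$$

The function $\ln\mu_\theta$ is $3d$-Lipschitz, so $\sum_i|\partial_{Be_i}\ln\mu_\theta|\le3d\|B\|$ almost everywhere. Summing over $b=Be_i$ gives $\sqrt d\sum_i|Be_i|_v\le8d\|B\|$. $\square$

**Lemma 2 (Partial rounding).** *There is a universal constant $c_1$ for which the following holds. Let $\dim X\le d$, with $d\ge1$ and $\eta:=c_1\sqrt{d/n}\le10^{-3}$. Let $H\subseteq\mathbb R^n$ be a subspace of codimension at most $2d$. Let $W:\mathcal D\to(0,\infty)$ be multi-affine with $W(0)=1$, and put $\Omega=\{x\in\mathcal D:W(x)\ge1/2\}$. Let $G:\mathcal D\to X$ and $\Xi:\mathcal D\to\mathbb R$ be smooth, with $G(0)=0$. Suppose that at every $x\in\Omega$:*

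*(a) $\|\nabla G(x)\|\le1$ and $0\le\Xi(x)\le1$;*

*(b) there are a linear map $B$ with $\|B\|\le1$ and numbers $\tau_i$ such that $\partial_{ii}G(x)=\tau_iBe_i$ and $\tau_i^2\le\partial_{ii}\Xi(x)$ for all $i$.*

*Then there are $x\in\Omega$ and $y\in\mathcal D\cap H$ with*

$$\|x-y\|_\infty\le2\eta,\qquad\|G(x)\|\le53\eta,\qquad W(x)\le1.02,$$

*such that $W(x)=1/2$ or at least $n/4$ coordinates of $y$ equal $1$. If $H=\mathbb R^n$, we may take $x=y$.*

*Proof.* **The potential.** Append the coordinate $\frac1n\sum_jx_j$ to $G$, and give $X\oplus\mathbb R$ the maximum of the two norms. Conditions (a) and (b) still hold. Let $\Phi$ be given by Lemma 1 for this space, with $2d$ in place of $d$.

Put $\kappa=1$ if $H=\mathbb R^n$, and $\kappa=1-\eta$ otherwise. Let $\phi(t)=t^2/(1-t^2)$. Consider all $y\in\mathcal D\cap H$ and $z\in(-1,1)^n$ for which $x:=\kappa y+(1-\kappa)z$ lies in $\Omega$. Over these pairs, maximize

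$$\Psi(y,z)=\frac{\|y\|_2^2}n+\Xi(x)-100W(x)-\frac1n\sum_j\phi(z_j)-\Phi\big(G(x)/\eta\big).$$

We have $\Psi(0,0)\ge-100$, and the set $\{\Psi\ge-100\}$ is compact. A maximizer therefore exists, and it satisfies

$$100W(x)+\frac1n\sum_j\phi(z_j)+\Phi\big(G(x)/\eta\big)\le102.$$

Since $W(x)\ge1/2$, it follows that

$$W(x)\le1.02,\qquad\sum_j\phi(z_j)\le52n,\qquad\|G(x)\|\le53\eta. \tag{15}$$

Also $\|x-y\|_\infty\le2(1-\kappa)$. If $W(x)=1/2$ we are done, so assume $W(x)>1/2$.

**Choosing a direction.** Suppose, for a contradiction, that $|y_j|<1$ for more than $n/5$ indices $j$. Let $I$ consist of those among them with $\phi(z_j)\le520$. By (15), $|I|\ge n/10$. For $j\in I$, we have $\phi''(z_j)\le c_2$ for a universal constant $c_2$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the orthogonal complement of $H\cap\mathbb R^I$ in $\mathbb R^I$. Its rank is at most $2d$. Take $\theta$ and $|\cdot|_v$ from Lemma 1 at $v=G(x)/\eta$. Then

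$$\sum_{i\in I}\|\Pi e_i\|_2^2\le2d,\qquad\sum_i|\partial_iG(x)|_v\le12\sqrt d,\qquad\sum_i|\theta(Be_i)|\le1.$$

In each sum, at most a quarter of the indices in $I$ exceed four times the average over $I$. Hence some $i\in I$ satisfies

$$\|\Pi e_i\|_2^2\le\frac{80d}n,\qquad|\partial_iG(x)|_v\le\frac{480\sqrt d}n,\qquad|\theta(Be_i)|\le\frac{40}n. \tag{16}$$

**The second-order condition.** Set

$$y(t)=y+t(e_i-\Pi e_i),\qquad z(t)=z+\frac{\kappa t}\eta\,\Pi e_i.$$

Then $x(t)=x+\kappa te_i$. This also holds when $H=\mathbb R^n$, because $\Pi=0$ in that case. The pair $(y(t),z(t))$ is admissible for small $|t|$, and $W(x(t))$ is affine in $t$.

By Taylor's formula, condition (b) and item 1 of Lemma 1,

$$\frac{\Psi(y(t),z(t))+\Psi(y(-t),z(-t))}2\ge\Psi(y,z)+\beta t^2+o(t^2),$$

where

$$\beta=\frac{1-\|\Pi e_i\|_2^2}n-\frac{c_2\|\Pi e_i\|_2^2}{2n\eta^2}-\frac{|\partial_iG(x)|_v^2}{\eta^2}+\frac{\kappa^2}2\Big(\tau_i^2-\frac{\tau_i\theta(Be_i)}\eta\Big).$$

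The last term is at least $-\theta(Be_i)^2/(8\eta^2)$. By (16),

$$n\beta\ge1-\frac{c_3d}{n\eta^2}=1-\frac{c_3}{c_1^2},\qquad c_3:=280+40c_2+480^2.$$

Choose $c_1>\sqrt{c_3}$. Then $\beta>0$, which contradicts maximality.

**Counting the signs.** At most $n/5$ coordinates of $y$ therefore lie in $(-1,1)$. If $n_+$ coordinates equal $1$, then $\sum_jy_j\le2n_+-3n/5$. On the other hand, the appended coordinate and (15) give $\sum_jy_j\ge-55\eta n\ge-n/10$. Hence $n_+\ge n/4$. $\square$

The last lemma is a direct consequence of the single-agent theorem (Altman, 1999, Chapter 3). That theorem states that a feasible finite discounted MDP with $K$ inequality constraints has an optimal stationary policy with at most $K$ randomizations in total.

**Lemma 3.** *For every policy $\pi$, there is a policy $\tilde\pi$ that is deterministic outside at most $K$ states, has its supports contained in those of $\pi$, and satisfies $V_k(\tilde\pi)\ge V_k(\pi)$ for $k=0,\dots,K$.*

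*Proof.* Among the policies with the last two properties, choose $\tilde\pi$ with the fewest randomizations in total. Suppose it randomizes in more than $K$ states. Select one randomizing agent in each such state, and fix all other action distributions.

A single controller who chooses the selected agents' actions within their current supports faces an MDP. Apply the single-agent theorem with objective $V_0$ and thresholds $V_k(\tilde\pi)$. No value decreases, and the selected state–agent pairs now use at most $K$ randomizations. They used at least $K+1$ before, which contradicts the choice of $\tilde\pi$. $\square$
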